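# A Sharp Threshold for the Number of Free Variables in Linearly Constrained Strongly Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth, strongly convex function with condition number $\kappa$ is to be minimized over a polyhedron. The minimizer lies in a given union $Z$ of faces, and the function may be evaluated only on a larger union $X$ of faces. A geometric constant $\gamma$ is attached to this pair. If $\gamma<4\kappa/(\kappa-1)^2$, a method using one gradient per iteration converges linearly at a rate independent of the dimension. If the inequality is reversed, every method needs exponentially many evaluations on Cartesian powers of the problem, even if it is randomized and uses derivatives of all orders. The threshold is computed, and shown to be sharp in large dimension, for the cube, the simplex and the orthant. For $m$ equations with sign constraints and a solution with $k$ nonzero components, a modified method attains the accelerated rate $1-1/(10\sqrt\kappa)$ using only feasible points with $O(\kappa k+\sqrt\kappa\,m)$ nonzero components. On the simplex the order $\kappa k$ cannot be reduced if the rate is to be independent of the dimension.

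**1. Introduction.** In [5] Best and Ritter minimize a function of $n$ variables under linear inequality constraints by a method which carries one conjugate direction for each dimension of the current face. If $p$ constraints are active at the solution, their rates depend on $n-p$ instead of $n$. These rates take effect once the final face has been reached, and they leave open how large the faces crossed on the way must be. The same quantity, the number of superbasic variables, governs the storage and work of reduced gradient codes [15].

The question has been studied mainly for unconstrained problems in which the solution has $k$ nonzero components and the iterates may have $s$. Let $\kappa$ be the condition number. In [12] hard thresholding is shown to converge linearly when $s$ is of order $\kappa^2k$. In [14], the work closest to ours, Liu and Barber introduce the relative concavity of a thresholding operator. They show that $s$ of about $2\kappa k$ is sufficient, and is necessary for thresholding iterations, to match the objective value of every $k$-sparse point. In [3] the order $\kappa k$ is obtained by adaptive regularization. The iteration bounds of these methods are of order $\kappa\log(1/\epsilon)$. Optimal gradient counts are combined with sparse updates in [13] and [10], where the support of the iterates may grow with the accuracy. The negative result of [14] concerns one family of algorithms. The exponential bound of [4] holds for all pivot rules, but concerns the maximization of a convex function.

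Here the question is answered for arbitrary methods. Put $\gamma^*=4\kappa/(\kappa-1)^2$. If $\kappa<3+2\sqrt2$, that is, if $\gamma^*>1$, then on no polyhedron is it necessary to visit a face of higher dimension than the optimal one. For larger $\kappa$ the thresholds are as follows.

(A) On a cube with $p$ bounds active at the solution, $r$ bounds can be kept active throughout if $r<\gamma^*p$.

(B) On a simplex, $s$ positive variables suffice if $s>k(\kappa-1)^2/(4\kappa)$.

(C) On an orthant, $s$ positive variables suffice if $s>k(\kappa+1)^4/(16\kappa(\kappa-1)^2)$.

Under these conditions convergence is linear at a rate independent of $n$ (Theorems 1 and 2). If the ratio $r/p$ or $s/k$ is fixed strictly on the other side, and in (B) and (C) $n/k$ is large enough, every method needs a number of evaluations exponential in $p$ or $k$ (Theorem 3). All three are instances of one criterion, which is sharp for the Cartesian powers of any polyhedron (Theorem 4). Finally, Theorem 5 lowers the iteration count from order $\kappa$ to order $\sqrt\kappa$ while retaining $O(\kappa k)$ nonzero components, and admits $m$ equations at the price of $O(\sqrt\kappa\,m)$ more. To our knowledge no earlier method has both of these orders.

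Only evaluations of the objective function are counted. Auxiliary vectors at which it is not evaluated are unrestricted, and the algorithms use the curvature bounds and $k$ or $p$ as data.

**2. Notation, Formulation of the Problem.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm on $E^n$, and $t_+=\max\{t,0\}$. Let $R\subset E^n$ be nonempty, closed and convex, and let $P$ be the projection onto $R$. Except in Corollary 2, $R$ is a polyhedron. We minimize $F$ over $R$ under

*Assumption I.* $F$ is twice continuously differentiable on $E^n$, and the eigenvalues of its Hessian matrix lie everywhere in $[\mu,\eta]$, where $0<\mu<\eta$.

The minimizer is denoted by $z$, and we set
$$\kappa=\frac\eta\mu,\qquad \theta=\frac{\kappa-1}{\kappa+1},\qquad \gamma^*=\frac{1-\theta^2}{\theta^2}=\frac{4\kappa}{(\kappa-1)^2}.$$

Two nonempty closed sets $Z\subset X\subset R$ are given, and it is known that $z\in Z$. Typically each is the union of all faces up to some dimension. A *method working in* $X$ is any rule, possibly randomized, which selects points of $X$ one after another and at each of them receives the value of $F$ and all existing derivatives. Trial points of a line search count as evaluations.

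For $x\in R$ let $V_Z(x)$ be the least variance of a finite distribution on $Z$ with mean $x$:
$$V_Z(x)=\inf\Big\{\sum\lambda_i\|z_i-x\|^2;\ z_i\in Z,\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_iz_i=x\Big\}.$$
It is infinite outside the convex hull of $Z$. Define $\gamma(X,Z)$ as the least $\gamma\ge0$ such that
$$\operatorname{dist}(x,X)^2\le\gamma V_Z(x)\qquad\text{whenever }V_Z(x)<\infty .$$
Since $Z\subset X$, we have $\gamma(X,Z)\le1$.

The function $V_Z$ may be difficult to compute, so we allow substitutes. A function $V:R\to[0,\infty]$ and a number $\gamma\in[0,1]$ form an *admissible pair* if

(i) $V(x)+\|x\|^2$ is convex and lower semicontinuous,

(ii) $V=0$ on $Z$,

(iii) $\operatorname{dist}(x,X)^2\le\gamma V(x)$ whenever $V(x)<\infty$.

LEMMA 1. *The pair $V_Z$, $\gamma(X,Z)$ is admissible.*

*Proof.* Properties (ii) and (iii) are immediate. The function $V_Z(x)+\|x\|^2$ is the convex hull of the function which equals $\|x\|^2$ on $Z$ and $\infty$ elsewhere. The convex hull of a proper, lower semicontinuous function of superlinear growth is lower semicontinuous [18, Corollary 3.47]. ∎

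Three cases will be used repeatedly. In them $1\le r\le p\le n$ and $1\le k\le s\le n$.

(A) $R=[-1,1]^n$. The sets $Z$ and $X$ consist of the points at which at least $p$, respectively $r$, bounds are active. Put $\gamma_A=r/p$.

(B) $R=\{x\ge0;\ \sum x_i=1\}$. The sets $Z$ and $X$ consist of the points of $R$ with at most $k$, respectively $s$, positive components. Put $\gamma_B=k/s$.

(C) $R=\{x\ge0\}$, with $Z$ and $X$ defined as in (B). Put $\gamma_C=k/(\sqrt s+\sqrt{s-k})^2$.

**3. General Description of the Algorithm.** For $x\in X$ let
$$y=P\Big(x-\frac{2}{\mu+\eta}\nabla F(x)\Big).$$
The map inside the projection has a Jacobian of norm at most $\theta$, $P$ is nonexpansive, and $x=z$ gives $y=z$. Hence
$$\|y-z\|\le\theta\|x-z\|.\tag{1}$$
In general $y\notin X$, and moving it back to $X$ can undo the gain in (1).

The following picture suggests where the threshold lies. Suppose that the remaining candidates for $z$ lie at distance $\sigma$ from a point $c$ and are spread over many directions, and that $X$ has distance $d$ from $c$. For a nearest point $x\in X$, most candidates satisfy $\|x-z\|^2\approx d^2+\sigma^2$. The answer $y=c$ tells the method nothing. It is compatible with (1) when $\sigma^2\le\theta^2(d^2+\sigma^2)$, that is, when $d^2\ge\gamma^*\sigma^2$. The condition $\gamma<\gamma^*$ excludes this situation.

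The algorithm keeps an estimate $w_j$ of $z$ which need not lie in $X$. A proximal step on $V$ moves it to a point $c_j$ whose distance from $X$ can be charged to the error of $w_j$. The gradient is evaluated at a point $x_j\in X$ near $c_j$. Inequality (1) then confines $z$ to a ball, and $w_{j+1}$ is obtained by moving from $c_j$ towards the center of that ball. The combination of balls is borrowed from geometric descent [6].

**4. Detailed Description of the Algorithm and Convergence.** Let $V,\gamma$ be admissible with $\gamma<\gamma^*$. Choose any $w_0\in E^n$ and set
$$\delta=1-\gamma/\gamma^*,\qquad \alpha=\tfrac12\delta(1-\theta^2),\qquad \tau=\alpha(1-\tfrac12\delta).$$

Step I: *Computation of the Point $x_j$.* Let $c_j$ minimize $\|c-w_j\|^2+\tau V(c)$ over $R$. Choose $x_j\in X$ with $\|x_j-c_j\|^2\le\gamma V(c_j)$.

Step II: *Evaluation of the Gradient.* Set
$$y_j=P\Big(x_j-\frac2{\mu+\eta}\nabla F(x_j)\Big),\qquad o_j=x_j+\frac{y_j-x_j}{1-\theta^2}.$$

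Step III: *Computation of $w_{j+1}$.* Set $w_{j+1}=(1-\alpha)c_j+\alpha o_j$.

THEOREM 1. *Let Assumption I hold, let $z\in Z$, and let $V,\gamma$ be admissible with $\gamma<\gamma^*$. Then the algorithm is well defined, works in $X$, and satisfies*
$$\|x_j-z\|^2\le\frac{10}{\delta}\Big(1-\frac{\delta^2\kappa}{(\kappa+1)^2}\Big)^j\|w_0-z\|^2 .$$

*Proof.* We omit the index $j$. The function minimized in Step I is the sum of $(1-\tau)\|c\|^2$ and a proper, lower semicontinuous convex function. It therefore has a unique minimizer, and $x$ exists by (iii). Comparing its values at $c$ and $z$, and using $V(z)=0$, gives
$$(1-\tau)\|c-z\|^2+\tau V(c)\le\|w-z\|^2.\tag{2}$$

Since $y=\theta^2x+(1-\theta^2)o$, we have
$$\|y-z\|^2=\theta^2\|x-z\|^2+(1-\theta^2)\big(\|o-z\|^2-\theta^2\|o-x\|^2\big).$$
Thus (1) states that $\|o-z\|\le\theta\|o-x\|$. With $a=\|o-c\|$ and $d=\|x-c\|$ it follows that
$$\begin{aligned}\|w_{j+1}-z\|^2&=(1-\alpha)\|c-z\|^2+\alpha\|o-z\|^2-\alpha(1-\alpha)a^2\\&\le(1-\alpha)\|c-z\|^2+\alpha\big(\theta^2(a+d)^2-(1-\alpha)a^2\big)\\&\le(1-\alpha)\Big(\|c-z\|^2+\frac{\alpha\theta^2d^2}{1-\alpha-\theta^2}\Big).\end{aligned}$$
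The last line is obtained by maximizing over $a$. Now $d^2\le\gamma V(c)$, $\theta^2\gamma=(1-\delta)(1-\theta^2)$ and $1-\alpha-\theta^2=(1-\delta/2)(1-\theta^2)$. Therefore
$$\frac{\alpha\theta^2d^2}{1-\alpha-\theta^2}\le\frac{\alpha(1-\delta)}{1-\delta/2}V(c)\le\tau V(c).$$
Together with (2) this gives
$$\|w_{j+1}-z\|^2\le\frac{1-\alpha}{1-\tau}\|w-z\|^2\le\Big(1-\frac{\alpha\delta}2\Big)\|w-z\|^2,$$
and $\alpha\delta/2=\delta^2\kappa/(\kappa+1)^2$.

Finally, by (2) and the Cauchy–Schwarz inequality,
$$\|x-z\|^2\le\big(\|c-z\|+\sqrt{\gamma V(c)}\big)^2\le\Big(\frac1{1-\tau}+\frac\gamma\tau\Big)\|w-z\|^2 .$$
Here $\delta(1-\theta^2)/4\le\tau\le\frac12$ and $\gamma=\theta^2\gamma+(1-\theta^2)\gamma\le2(1-\theta^2)$. The factor is thus at most $2+8/\delta\le10/\delta$. ∎

COROLLARY 1. *Let Assumption I hold with $\kappa<3+2\sqrt2$, and let $z$ lie on a face of dimension at most $q$ of an arbitrary polyhedron. Then there is a method which evaluates gradients only on faces of dimension at most $q$ and converges linearly at a rate depending on $\kappa$ alone.*

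*Proof.* Here $\gamma^*>1$. Take $X=Z$, $V=V_Z$ and $\gamma=1$. ∎

We next construct explicit admissible pairs. For $\lambda,t\ge0$ put
$$h_\lambda(t)=\lambda^2-(\lambda-t)_+^2,\qquad V_k(x)=\sup_{\lambda\ge0}\Big(\sum_ih_\lambda(|x_i|)-k\lambda^2\Big).$$
The function $V_k$ is finite and nonnegative, and it vanishes on vectors with at most $k$ nonzero components. The function $h_\lambda(|t|)+t^2$ equals $2\lambda|t|$ for $|t|\le\lambda$ and $\lambda^2+t^2$ otherwise, so it is convex. Hence $V_k$ has property (i). In fact $V_k(x)+\|x\|^2$ is the square of the $k$-support norm of [1].

For $t\ge0$ let $M=\sum\min\{|x_i|,t\}$ and $W=\sum\min\{|x_i|,t\}^2$. Since $h_\lambda$ is nondecreasing, the choice $\lambda=M/k$ gives
$$V_k(x)\ge M^2/k-W\qquad\text{if }M\ge kt.\tag{3}$$

The following rounding lemma is a variant, with side constraints, of the sparse representation of [7].

LEMMA 2. *Let $x\in E^n$, let $C$ be a matrix with $m\ge0$ rows, and let $l\ge1$ be an integer. There is a vector $u$ with at most $l+m$ nonzero components, each having the sign of the corresponding component of $x$, such that $Cu=Cx$, $\|u\|_1=\|x\|_1$, and*
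$$\|u-x\|^2\le\|x\|_1^2/l,\qquad \|u-x\|^2\le(k/l)V_k(x)\quad\text{for }1\le k\le l.$$

*Proof.* After changing signs we may assume $x\ge0$. If $x$ has at most $l$ nonzero components, take $u=x$. Otherwise, by continuity, there is $t>0$ with $M=lt$. Let $J=\{i;\ 0<x_i<t\}$, and let $Q$ be the polytope of all $u$ such that
$$u_i=x_i\ (i\notin J),\qquad0\le u_i\le t\ (i\in J),\qquad Cu=Cx,\qquad\sum u_i=\sum x_i .$$
On $Q$ the affine function $\phi(u)=\sum_{i\in J}(tu_i-2x_iu_i+x_i^2)$ is at least $\|u-x\|^2$. As $x\in Q$, there is a vertex $u$ of $Q$ with $\phi(u)\le\phi(x)=lt^2-W$.

At most $m+1$ components of this vertex lie strictly between $0$ and $t$, and $\sum\min\{u_i,t\}=lt$. If there is no such component, $u$ has $l$ nonzero components. If there is at least one, then at most $l-1$ components are $\ge t$. In both cases at most $l+m$ are nonzero.

The first estimate follows from $lt\le\|x\|_1$. The second follows from (3), because $l^2t^2/k-W\ge(l/k)(lt^2-W)$. ∎

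THEOREM 2. *In cases (A), (B) and (C) there are explicit admissible pairs with $\gamma=\gamma_A$, $\gamma_B$ and $\gamma_C$, respectively. If $R=\{x\ge0;\ Ax=b\}$, where $A$ has $m$ rows, and $Z$, $X$ are defined as in (B) with $s\ge k+m$, then $V_k$ and $\gamma=k/(s-m)$ are admissible. In each case Theorem 1 applies as soon as $\gamma<\gamma^*$.*

*Proof.* For $R=\{x\ge0;\ Ax=b\}$ apply Lemma 2 with $C=A$ and $l=s-m$. In case (B) apply it with $m=0$ and $l=s$; the sum of the components is preserved automatically.

In case (C) take $V=V_k$. Let $t$ be the $s$th largest component of $x$, and let $T$ be the sum of all but the $s$ largest. Then $\operatorname{dist}(x,X)^2\le tT$, $M=st+T$ and $W\le tM$. By (3) and the Cauchy–Schwarz inequality,
$$kV_k(x)\ge(st+T)\big(T+(s-k)t\big)\ge tT\big(\sqrt s+\sqrt{s-k}\big)^2 .$$

In case (A) put $a_i=1-|x_i|$ and
$$V(x)=\max_{0\le\lambda\le1}\Big(\sum_ih_\lambda(a_i)-(n-p)\lambda^2\Big).$$
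This is nonnegative and vanishes on $Z$. Property (i) holds because $h_\lambda(a_i)+x_i^2=\lambda^2+x_i^2-(|x_i|-1+\lambda)_+^2$ is convex in $x_i$. Order the components so that $a_1\le\dots\le a_n$, and take $\lambda=a_p$. Then
$$V(x)\ge\sum_{i\le p}a_i^2\ge\frac pr\sum_{i\le r}a_i^2=\frac pr\operatorname{dist}(x,X)^2.\qquad∎$$

**5. Sharpness of the Threshold.** We say that *$N$ evaluations do not suffice for accuracy $d$* if the following holds. For every method working in $X$ there is an infinitely differentiable $F$ satisfying Assumption I, with minimizer $z\in Z$, such that with probability at least $\frac12$ each of the first $\lfloor N\rfloor$ points selected has distance at least $d$ from $z$. When $R$ is a polyhedron, we also require strict complementary slackness at $z$, so that degeneracy is not the cause of the difficulty.

The plan is to hide a random solution behind a symmetric function, as is done for submodular maximization in [9]. To do so with no loss in the constant we use the extension theorem of Wells [19]. Let a function $\psi$ and a vector field $u$ be given on a closed subset of $E^n$, and suppose that for all $x,y$ in this set
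$$\big|\psi(y)-\psi(x)-\tfrac12(u(x)+u(y))'(y-x)\big|\le\tfrac14\big(\|x-y\|^2-\|u(x)-u(y)\|^2\big).\tag{4}$$
Then $\psi$ extends to a differentiable function on $E^n$ whose gradient extends $u$ and has Lipschitz constant at most $1$.

For $\gamma^*<\gamma\le1$, $\sigma>0$ and $c,z\in E^n$ define
$$\zeta=\frac{\gamma-\gamma^*}{5\sqrt\gamma},\qquad F_0(x)=\frac{\mu+\eta}4\|x-c\|^2,$$
$$\Omega(z)=\big\{x;\ \|x-c\|^2\ge\gamma\sigma^2,\ \ |(x-c)'(z-c)|\le\zeta\sigma\|x-c\|\big\}.$$

LEMMA 3. *Let $\|z-c\|\le\sigma$. For every sufficiently short vector $g$ there is an infinitely differentiable $F$ satisfying Assumption I such that $\nabla F(z)=g$ and $F=F_0$ in a neighborhood of $\Omega(z)$. Moreover, $\|x-z\|\ge\|z-c\|$ for all $x\in\Omega(z)$.*

*Proof.* We may take $c=0$. Put $a_0=-z/\theta$ and
$$E(x,y,a)=\|x-y\|^2-\|a\|^2-2|a'(x+y-z)| .$$
Let $x\in\Omega(z)$. Then $\sigma\le\|x\|/\sqrt\gamma$, and $1/\theta=\sqrt{1+\gamma^*}<\sqrt2$. Hence
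$$\begin{aligned}E(x,z,a_0)&\ge\|x\|^2-\gamma^*\|z\|^2-2(1+1/\theta)|x'z|\\&\ge\Big(1-\frac{\gamma^*}\gamma\Big)\Big(1-\frac{2+2\sqrt2}5\Big)\|x\|^2 .\end{aligned}\tag{5}$$
The coefficient on the right is positive. In particular $\|x-z\|\ge\|a_0\|\ge\|z\|$, which is the last assertion.

If each of the arguments $x,z,a_0$ is moved by at most $\epsilon\le1$, then $E$ changes by $O(\epsilon(1+\|x\|))$. Also $\|x\|$ is bounded away from zero on $\Omega(z)$. By (5) there is therefore $\epsilon>0$ such that $E(x,y,a)>0$ whenever
$$\operatorname{dist}(x,\Omega(z))\le\epsilon,\qquad\|y-z\|\le\epsilon,\qquad\|a-a_0\|\le\epsilon .$$
In particular, the closed sets described by the first two conditions are disjoint.

Let $a=a_0+2g/(\eta-\mu)$, with $g$ so short that $\|a-a_0\|\le\epsilon$. Prescribe $\psi=0$ and $u=0$ on the first set. Prescribe $\psi(y)=a'(y-z/2)$ and $u=a$ on the second. For two points of the same set the left side of (4) is zero. For points of different sets, (4) is the inequality $E(x,y,a)\ge0$. Thus the extension exists.

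Convolve it with a smooth radial probability density supported in the ball of radius $\epsilon/2$. The result $\Psi$ is infinitely differentiable, has Hessian eigenvalues in $[-1,1]$, vanishes near $\Omega(z)$, and has gradient $a$ at $z$. The function $F=F_0+\frac12(\eta-\mu)\Psi$ has the required properties. ∎

LEMMA 4. *Let $z$ be a random point of $Z$ taking finitely many values, with $d\le\|z-c\|\le\sigma$. Suppose that $\operatorname{Prob}(x\notin\Omega(z))\le\pi$ for every fixed $x\in X$. Then $1/(2\pi)$ evaluations do not suffice for accuracy $d$.*

*Proof.* For each value of $z$ let $F_z$ be given by Lemma 3. For a polyhedron, take $-g$ to be a small positive multiple of the sum of the outer normals of the constraints active at $z$. Otherwise take $g=0$. Then $z$ minimizes $F_z$ over $R$, with strict complementary slackness in the polyhedral case.

Fix the random choices of the method and run it on $F_0$. The points selected do not depend on $z$. With probability at least $\frac12$, the first $\lfloor1/(2\pi)\rfloor$ of them all lie in $\Omega(z)$. In that event the method receives the same information from $F_z$ as from $F_0$, and by induction it selects the same points. By Lemma 3 these have distance at least $d$ from $z$. Averaging over the random choices shows that some fixed $z$ has the required property. ∎

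We shall use Hoeffding's inequality [11]: if independent variables $\xi_i$ of mean zero take values in intervals of lengths $L_i$, then $\operatorname{Prob}(|\sum\xi_i|>t)\le2\exp(-2t^2/\sum L_i^2)$.

THEOREM 3. (a) *In case (A) let $\gamma=\gamma_A>\gamma^*$. Then $\frac14\exp(\zeta^2p/2)$ evaluations do not suffice for accuracy $\sqrt p$.*

(b) *In case (B) let $\gamma=\gamma_B>\gamma^*$. Then*
$$\frac12\Big(\frac{\zeta^2n}{3s}\Big)^{\lfloor\zeta^2k\rfloor+1}$$
*evaluations do not suffice for accuracy $1/\sqrt k$. This remains true if each evaluation reveals $F$ and its derivatives on an entire face with at most $s$ vertices.*

(c) *In case (C) let $k<s\le n/2$ and $\gamma=s\gamma_C/(s+1)>\gamma^*$. Put $d^2=k\sqrt{1-k/s}$. Then $\exp(2\zeta^2d^2)/(8s+4)$ evaluations do not suffice for accuracy $d$.*

*Proof.* (a) Let the first $p$ components of $z$ be independent random signs, and let the others be zero. Take $c=0$ and $\sigma^2=p$. Every $x\in X$ has $\|x\|^2\ge r=\gamma\sigma^2$. By Hoeffding's inequality, Lemma 4 applies with $\pi=2\exp(-\zeta^2p/2)$.

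(b) Let $z$ equal $1/k$ on a uniformly chosen set $S$ of $k$ indices, and zero elsewhere. Take $c=0$ and $\sigma^2=1/k$. Consider a face given by a set of at most $s$ indices, $i$ of which belong to $S$. Every $x$ on this face satisfies
$$\|x\|^2\ge1/s=\gamma\sigma^2,\qquad0\le x'z\le\sigma\|x\|\sqrt{i/k}.$$
The whole face therefore lies in $\Omega(z)$ unless $i\ge j$, where $j=\lfloor\zeta^2k\rfloor+1$. This has probability at most
$$\binom kj\Big(\frac sn\Big)^j\le\Big(\frac{3ks}{jn}\Big)^j\le\Big(\frac{3s}{\zeta^2n}\Big)^j .$$
The proof of Lemma 4 now applies with faces in place of points.

(c) Let $n_0=s+\sqrt{s(s-k)}$ and $n_1=\lfloor n_0\rfloor+1\le2s$. Let $z$ be the indicator vector of a uniformly chosen set of $k$ of the first $n_1$ indices, and let $c$ be its mean. Put $\sigma^2=\|z-c\|^2=k(1-k/n_1)$, and note that $\sigma^2\ge k(1-k/n_0)=d^2$. A point $x\in X$ vanishes in at least $n_1-s$ of the first $n_1$ components, so that
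$$\frac{\|x-c\|^2}{\sigma^2}\ge\frac k{n_1}\cdot\frac{n_1-s}{n_1-k}\ge\frac k{n_1}\cdot\frac{n_0-s}{n_0-k}=\frac{n_0}{n_1}\gamma_C\ge\gamma .$$
The first $n_1$ components of $z$ are distributed as independent Bernoulli variables of mean $k/n_1$, conditioned on having sum $k$. Since $k$ is the most probable sum, this condition has probability at least $1/(2s+1)$. By Hoeffding's inequality, Lemma 4 applies with $\pi=2(2s+1)\exp(-2\zeta^2d^2)$. ∎

Taking $r=p=n$ in (a) shows that the constant $3+2\sqrt2$ in Corollary 1 cannot be increased. Part (b) bounds the number of faces visited by any active set method confined to $X$, whatever its pivot rule, even if it minimizes exactly on every face. For each fixed pair $k,s$ with $k/s>\gamma^*$ that bound grows at least linearly with $n$, whereas for $k/s<\gamma^*$ the bound of Theorem 1 does not involve $n$.

The next theorem shows that $\gamma(X,Z)$ is the decisive quantity for any polyhedron.

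THEOREM 4. *Consider the Cartesian powers $Z^K\subset X^K\subset R^K$, with $\mu$ and $\eta$ fixed.*

(a) *If $\gamma(X,Z)<\gamma^*$, the estimate of Theorem 1 holds for every $K$ with the same $\delta=1-\gamma(X,Z)/\gamma^*$.*

(b) *If $\gamma(X,Z)>\gamma^*$, there is $\epsilon>0$ such that, for all large $K$, $\exp(\epsilon K)$ evaluations do not suffice for accuracy $\epsilon\sqrt K$.*

*Proof.* (a) The sum of $V_Z$ over the $K$ blocks is admissible with $\gamma=\gamma(X,Z)$.

(b) There is a finite distribution on $Z$, with mean $c_1$ and variance $\sigma_1^2$, such that $d_1=\operatorname{dist}(c_1,X)$ satisfies $d_1^2>\gamma^*\sigma_1^2$. Choose $\sigma_2>\sigma_1$ so that $\gamma=d_1^2/\sigma_2^2$ still exceeds $\gamma^*$. Since $d_1\le\sigma_1$, we have $\gamma\le1$. Put $c=(c_1,\dots,c_1)$ and $\sigma^2=K\sigma_2^2$. Every $x\in X^K$, and hence every point of $Z^K$, has squared distance at least $Kd_1^2=\gamma\sigma^2$ from $c$.

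Draw the blocks of $z$ independently from the distribution, and let $D$ bound their distances from $c_1$. For fixed $x\in X^K$, Hoeffding's inequality gives
$$\operatorname{Prob}(x\notin\Omega(z))\le2\exp\big(-\zeta^2K\sigma_2^2/(2D^2)\big).$$
By the law of large numbers, the event $\|z-c\|\le\sigma$ has probability at least $\frac12$ for large $K$. Conditioning on it at most doubles the bound, and Lemma 4 applies with $d=d_1\sqrt K$. ∎

COROLLARY 2. *Theorems 2 and 3 hold in case (C) also when $R$ is the cone of positive semidefinite $n\times n$ matrices with the Frobenius norm, and the number of positive components is replaced by the rank.*

*Proof.* Apply $V_k$ to the eigenvalues. A symmetric convex function of the eigenvalues is a convex function of the matrix [8], which gives (i). Retaining the $s$ largest eigenvalues gives (iii) as before.

For the lower bound, regard $c$ and $z$ as diagonal matrices. By the Eckart–Young theorem, a matrix of rank at most $s$ has squared distance at least $(n_1-s)(k/n_1)^2$ from $c$. The inner product of $x-c$ with $z-c$ involves only the diagonal of $x-c$. The rest of the proof is unchanged. ∎

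In this setting, local search on a factorization of rank $s$ is known to succeed when $s>k(\kappa-1)^2/4$ [20]. Corollary 2 places the threshold for arbitrary methods at about $k\kappa/16$.

**6. A Modified Algorithm.** Theorem 1 requires a number of iterations proportional to $\kappa$. We now reduce this to $\sqrt\kappa$, the best order possible for first-order methods in high dimension [16]. At the same time the assumptions are weakened. Curvature bounds are needed only between sparse points, and $z$ may be any sparse feasible point, optimal or not.

Let
$$R=\{x;\ Ax=b,\ x_i\ge0\text{ for }i\in I\},$$
where $A$ has $m\ge0$ rows and $I$ is any set of indices. The choice $m=0$, $I=\emptyset$ gives the unconstrained sparse problem of [3], [12], [14]. Given $k\ge1$ and $\kappa=\eta/\mu$, set
$$\nu=\lceil4\sqrt\kappa\,\rceil,\qquad\alpha=1/\nu,\qquad l=16\nu k,\qquad s=\nu(l+m+1+k),\qquad s_0=s-l-m-1 .$$
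Since $\nu\le5\sqrt\kappa$, we have $s\le410\,\kappa k+5\sqrt\kappa\,m$. Let $X$ be the set of points of $R$ with at most $s$ nonzero components.

*Assumption II.* $F$ is differentiable, and for all $x,y\in X$,
$$\tfrac12\mu\|y-x\|^2\le F(y)-F(x)-\nabla F(x)'(y-x)\le\tfrac12\eta\|y-x\|^2 .$$

For $w\in R$ and $g\in E^n$ define $u=\rho(w,g)$ as follows. Leave the $s_0$ components of largest modulus unchanged (all components, if $n\le s_0$). To the others apply Lemma 2, taking for $C$ the corresponding columns of $A$ with the row $g'$ appended. Then $u\in X$, $g'u=g'w$ and $\|u\|_1=\|w\|_1$.

The algorithm is the accelerated scheme of Nesterov [17], in the form of [2], with two roundings and a penalty term. As in [13], it exploits the fact that the new point enters the iterate only with the small weight $\alpha$. Start from $x_0=v_0\in X$.

Step I: *Evaluation of the Gradient.* Set $y_j=\rho((1-\alpha)x_j+\alpha v_j,\,0)$ and $g_j=\nabla F(y_j)$.

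Step II: *Computation of $v_{j+1}$.* Let $v_{j+1}$ minimize over $R$ the strongly convex function
$$\frac1\mu g_j'v+\frac12\|v-y_j\|^2+\frac\nu{16}\|v-v_j\|^2+\frac16V_k(v).$$

Step III: *Computation of $x_{j+1}$.* Set $x_{j+1}=\rho((1-\alpha)x_j+\alpha v_{j+1},\,g_j)$.

For the analysis fix any $z\in R$ whose support $S$ has at most $k$ elements, and put
$$\beta(x)=\frac1{\sqrt k}\sum_{i\notin S}|x_i|,\qquad\epsilon=\sqrt{k/l}=\frac{\sqrt\alpha}4\le\frac18 .$$

LEMMA 5. *Let $x\in X$, $v\in R$, $w=(1-\alpha)x+\alpha v$ and $u=\rho(w,g)$. Then*

(a) $\|u-w\|\le\alpha\epsilon(\beta(x)+\beta(v))$,

(b) $\beta(u)^2\le(1-\frac78\alpha)\beta(x)^2+\frac32\alpha\beta(v)^2$,

(c) $\beta(v)^2\le V_k(v)+\|v-z\|^2$.

*Proof.* (a) We may assume $n>s_0$. Let $J$ index the $s_0-k$ largest $|x_i|$ outside $S$. Since $x$ has at most $s$ nonzero components and $s_0-k=(1-\alpha)s$, the sum of the $|x_i|$ outside $S\cup J$ is at most $\alpha\sqrt k\,\beta(x)$. The set $S\cup J$ has at most $s_0$ elements. Hence the part of $w$ which is rounded has $1$-norm at most
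$$\sum_{i\notin S\cup J}|w_i|\le\alpha\sqrt k\,(\beta(x)+\beta(v)).$$
Now use the first estimate of Lemma 2.

(b) Because $\|u\|_1=\|w\|_1$,
$$\beta(u)\le\beta(w)+k^{-1/2}\sum_{i\in S}|u_i-w_i|\le\beta(w)+\|u-w\|.$$
By (a), $\beta(u)\le(1-\alpha(1-\epsilon))\beta(x)+\alpha(1+\epsilon)\beta(v)$. Convexity of the square gives
$$\beta(u)^2\le(1-\alpha(1-\epsilon))\beta(x)^2+\alpha\frac{(1+\epsilon)^2}{1-\epsilon}\beta(v)^2,$$
and (b) follows from $\epsilon\le\frac18$.

(c) In the definition of $V_k(v)$ use $h_\lambda\ge0$ for $i\in S$ and $h_\lambda(t)\ge2\lambda t-t^2$ for $i\notin S$. Then take $\lambda=\beta(v)/\sqrt k$. ∎

THEOREM 5. *Let Assumption II hold. All points $x_j,y_j$ of the modified algorithm are feasible and have at most $410\,\kappa k+5\sqrt\kappa\,m$ nonzero components. For every $z\in R$ with at most $k$ nonzero components,*
$$\min_{i\le j}F(x_i)-F(z)\le\Big(1-\frac1{10\sqrt\kappa}\Big)^j\Big(\big(F(x_0)-F(z)\big)_++\frac{\mu s}k\|x_0-z\|^2\Big).$$
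*If $z$ minimizes $F$ over $R$, the same bound holds for $F(x_j)-F(z)$.*

*Proof.* The first assertion holds by construction. For the others, divide $F$ by $\mu$, so that $\mu=1$ and $\eta=\kappa$. Write
$$f_j=F(x_j)-F(z),\qquad D_j=\|v_j-z\|^2,\qquad B_j=\beta(x_j)^2,\qquad C_j=\beta(v_j)^2,$$
and let $\Delta=\|v_{j+1}-v_j\|$ and $\Lambda=F(y_j)+g_j'(v_{j+1}-y_j)-F(z)$.

The function in Step II is the sum of $(\frac13+\frac\nu{16})\|v\|^2$ and a convex function. Comparing its values at $v_{j+1}$ and $z$, and dropping the term $\frac12\|v_{j+1}-y_j\|^2$, gives
$$g_j'(v_{j+1}-y_j)+\frac\nu{16}\Delta^2+\frac16V_k(v_{j+1})+\Big(\frac13+\frac\nu{16}\Big)D_{j+1}\le g_j'(z-y_j)+\frac12\|z-y_j\|^2+\frac\nu{16}D_j .$$
By Assumption II the first two terms on the right sum to at most $F(z)-F(y_j)$. With Lemma 5(c) we obtain
$$\alpha\Lambda\le\frac1{16}\big(D_j-D_{j+1}-\Delta^2\big)-\frac\alpha6\big(D_{j+1}+C_{j+1}\big).\tag{6}$$

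The rounding in Step III preserves the inner product with $g_j$. Assumption II, applied to the pairs $y_j,x_{j+1}$ and $y_j,x_j$, therefore gives
$$f_{j+1}\le(1-\alpha)f_j+\alpha\Lambda+\frac\kappa2\|x_{j+1}-y_j\|^2.\tag{7}$$
By Lemma 5(a), applied to both roundings,
$$\|x_{j+1}-y_j\|\le\alpha\Delta+\alpha\epsilon\big(2\beta(x_j)+\beta(v_j)+\beta(v_{j+1})\big).$$
Since $\kappa\alpha^2\le\frac1{16}$ and $\epsilon^2=\alpha/16$, this implies
$$\frac\kappa2\|x_{j+1}-y_j\|^2\le\frac{\Delta^2}{16}+\frac\alpha{64}\big(2B_j+C_j+C_{j+1}\big).\tag{8}$$

Substitute (6) and (8) into (7). Then add one twelfth of the inequality $B_{j+1}\le(1-\frac78\alpha)B_j+\frac32\alpha C_{j+1}$ of Lemma 5(b). The result is
$$f_{j+1}+\frac{B_{j+1}}{12}+\Big(\frac1{16}+\frac\alpha6\Big)D_{j+1}+\frac{5\alpha}{192}C_{j+1}\le(1-\alpha)f_j+\Big(1-\frac\alpha2\Big)\frac{B_j}{12}+\frac{D_j}{16}+\frac{\alpha C_j}{64}.$$
Define
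$$\Phi_j=f_j+\frac{B_j}{12}+(1+\alpha)\Big(\frac{D_j}{16}+\frac{\alpha C_j}{64}\Big).$$
As $\alpha\le\frac14$, the left side above is at least $\Phi_{j+1}$. If $f_j\ge0$, the right side is at most $(1-\alpha/2)\Phi_j$.

If some $f_i$ with $i\le j$ is negative, there is nothing to prove, and this cannot occur when $z$ is a minimizer. Otherwise $f_j\le\Phi_j\le(1-\alpha/2)^j\Phi_0$. Finally, $\alpha/2\ge1/(10\sqrt\kappa)$, and $B_0=C_0\le(s/k)D_0$ gives $\Phi_0\le f_0+(s/k)D_0$. ∎

*Remark.* If $k\ge m$, as at a nondegenerate solution of a problem in standard form, the bound on the number of nonzero components is $O(\kappa k)$. By Theorem 3(b), no method with a rate independent of $n$ can lower this order, even on the simplex.

**7. Numerical Values.** Table 1 lists the thresholds given by Theorems 2 and 3. The entries are computed from the formulas; no computational experiments are reported.

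TABLE 1. *Critical ratios*

| $\kappa$ | Cube, $r/p$ | Simplex, $s/k$ | Orthant, $s/k$ |
|---|---|---|---|
| $3+2\sqrt2$ | 1 | 1 | 1 |
| 10 | 0.494 | 2.025 | 1.130 |
| 100 | 0.0408 | 24.50 | 6.636 |
| 1000 | 0.00401 | 249.5 | 62.88 |

Thus for $\kappa=100$, a method which always keeps five percent of the variables at their bounds can be forced to spend exponentially many evaluations on finding a vertex of the cube. A method which keeps only four percent there can converge linearly at a rate independent of $n$.

The functions of Section 5 are not quadratic, and the lower bounds make no claim about quadratic programs. The borderline case $\gamma=\gamma^*$ is not decided here. The constant $410$ in Theorem 5 has not been optimized, and it remains open whether the accelerated rate can be attained all the way down to the threshold.
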